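# Assortment Optimization Under Repeated Insertion and Riffle-Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment optimization when a customer's ranking is assembled by independent insertions or, more generally, by independent interleavings along a tree. These hierarchical riffle-independent models include the Mallows model, its generalization with one dispersion per product, all repeated insertion models, and nested random utility models with arbitrary integer shocks. For $n$ products whose positive prices differ by a factor of at most $\rho$, we compute a $(1-\epsilon)$-optimal assortment, subject to a capacity constraint, in time $n^{O(\epsilon^{-1}\log^2 n\,\log(n\rho/\epsilon))}$. This is a quasi-polynomial time approximation scheme whenever $\rho$ is at most quasi-polynomial. Both qualifications are needed. Under the Exponential Time Hypothesis, no polynomial time scheme exists even for $\rho\le n$. With unrestricted prices, approximation within $n^{1-\epsilon}$ is NP-hard already for a single repeated insertion model.

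## 1 Introduction

A retailer deciding what to offer must anticipate substitution: each added product attracts some new buyers and diverts others from products already on the shelf. A general way to describe this is a distribution over rankings, with each customer taking her highest-ranked available option. For arbitrary distributions, the revenue-maximizing assortment is as hard to approximate as a maximum independent set [1]. The question is therefore which structured distributions allow good decisions.

Désir, Goyal, Jagabathula and Segev [6] brought the Mallows model into this discussion. They computed its choice probabilities by a dynamic program that follows the *repeated insertion* construction of a random ranking, and turned that program into an integer programming formulation. Their recursion uses only the independence of the insertions. It thus evaluates assortments in a family with quadratically many free parameters, of which the Mallows model is a small part. The approximation schemes that followed [7, 16] concern Mallows distributions.

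We ask whether the independence that makes assortments easy to evaluate also makes them possible to optimize. We answer this for repeated insertion models (RIMs) and for their extension to trees, the hierarchical riffle-independent (HRI) models of Huang and Guestrin [12].

**Our results.** Let $\rho$ be the ratio of the largest to the smallest positive price.

1. Every HRI model admits a deterministic $(1-\epsilon)$-approximation in time $n^{O(\epsilon^{-1}\log^2 n\,\log(n\rho/\epsilon))}$, with a capacity constraint met exactly (Theorem 4.1). Nothing is assumed about the tree, the interleaving distributions or the outside option. Purchase probabilities may be exponentially small.
2. Quasi-polynomial time is necessary. Under the Exponential Time Hypothesis (ETH), some fixed accuracy requires time $n^{(\log n)^{1/2-o(1)}}$ even when $\rho\le n$ (Theorem 5.1).
3. A restriction on prices is necessary. Without one, a single RIM is NP-hard to approximate within $n^{1-\epsilon}$, just like an arbitrary distribution over rankings (Theorem 5.3).

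The main obstacle to an algorithm is accumulation of error. The state of the dynamic program is a whole distribution over positions, and rounding it at each of $n$ insertions requires more precision than we can afford to enumerate. We instead separate the revenue that a part of the assortment earns from the revenue that it diverts from the other parts. A part worth offering earns at least what it diverts. This lets us charge each rounding error to the revenue of the part in which it is made, so that errors accumulate only over the $O(\log n)$ levels of a balanced decomposition.

**Literature review.** RIMs were introduced in [9]. They contain the generalized Mallows model [10] in its product-indexed form. HRI models also contain the recursive inversion models of [15]. To our knowledge, the best previous guarantees for these classes were the generic ones: a factor $n$ from the best single product and, without a capacity, a factor $1+\ln\rho$ from revenue-ordered assortments [1, 2]. For general rankings both are essentially best possible [1], so a bound on $\rho$ does not by itself give an approximation scheme.

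Stronger results are known for particular models. There are exact algorithms for the multinomial logit [17] and for variants of the nested logit [5, 14]. Rieger and Segev [16] give a quasi-polynomial scheme for the Mallows model with arbitrary prices, removing the restrictions of [7]. Theorem 5.3 shows that such freedom in prices cannot be expected for RIMs. Bowers, Garbea, Pountourakis and Taggart [3] give a polynomial time scheme for independent utilities. Our scheme is slower, but it allows correlation along a tree of any depth.

We borrow several ideas. Tracking positions through the construction of the ranking comes from [6]. Guessing an interface, solving one half, and then solving the other half given the first follows the recursive greedy method of Chekuri and Pál [4]. Using optimality to limit cannibalization is akin to the utility alignment of [3]. Theorem 5.3 adapts the independent set reduction of [1] to independent insertions.

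## 2 Model and problem statement

**Notation.** The *items* are the products $[n]=\{1,\dots,n\}$, with $n\ge2$, and the outside option $0$. A ranking is a list of the items, most preferred first, and $j\succ k$ means that $j$ precedes $k$. Inequalities between vectors are entrywise, and $|\mu|$ is the sum of the entries of a nonnegative vector $\mu$.

**HRI model.** The items are the leaves of a rooted binary tree. Each internal node $v$ has a random word $\omega_v$ with one *left* letter for each leaf below its left child and one *right* letter for each leaf below its right child. The words are independent, and their distributions are arbitrary. The list of $v$ is obtained by merging the lists of its children in the pattern $\omega_v$. The customer's ranking is the list of the root.

For each $v,x,y$ and each letter, the input gives the probability that $\omega_v$ has a prefix containing exactly $x$ left and $y$ right letters, followed by that letter. No other information about the words is needed. All data are rational, and running times omit a factor polynomial in the input length.

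A *RIM* is the case in which every merge adds one item, so that the $k$-th item is inserted at an independent random position $i\in[k]$. Probabilities proportional to $e^{-\theta_k(k-i)}$ give the generalized Mallows model, and equal $\theta_k$ give the Mallows model.

We call a product of price zero a *filler*. With fillers, HRI models also represent nested random utility models.

**Lemma 2.1 (Nested shocks)** *Let $m$ items be the leaves of a rooted tree in which each node $v$ has an independent shock in $\{0,\dots,B_v\}$. The score of an item is the sum of the shocks on its root path. Let $B$ be the largest sum of the $B_v$ along such a path. There is an HRI model on these items and $mB$ fillers whose list consists of windows $0,\dots,B$, of $m$ positions each, such that the $i$-th leaf occupies the $i$-th position of the window given by its score.*

**Proof.** Build the lists from the leaves up, starting with a one-item list at each leaf. At an internal node, append fillers to the children's lists until they have equally many windows, and merge them deterministically, window by window. To add a shock $\xi$ at a node with $m_v$ leaves, merge with a fixed list of $m_vB_v$ fillers, putting $m_v\xi$ of them first and the rest last. ∎

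**Problem statement.** Product $k$ has a price $r_k\ge0$ and a weight $w_k\ge0$. Given a capacity $W$, we seek

$$\mathrm{OPT}=\max_{S\subseteq[n]:\,w(S)\le W}\mathrm{Rev}(S),\qquad \mathrm{Rev}(S)=\sum_{k\in S}r_k\,\mathbb P\big(k\text{ is first among }S\cup\{0\}\big).$$

A product is *eligible* if $r_k>0$ and $w_k\le W$. Removing a filler never lowers revenue, so all assortments below consist of eligible products.

## 3 Expected revenue: gains and losses on a tree

In this section we express the interaction between a part of the tree and the rest through one-dimensional quantities.

**Signals.** Attach a dummy leaf, never offered, above the root, so that every internal node has degree three. The *signal* of product $k$ on the edge above node $v$ is the number of items below $v$ that precede $k$. It is $0$ at the leaf $k$. At the leaf of another item $j$, it is $1$ if $j\succ k$ and $0$ otherwise. We say that $j$ *blocks* a signal that reaches it with value $1$.

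A signal spreads away from its source by a local rule. A value $x$ arriving at an internal node $v$ *marks* a place in $\omega_v$:

- if it comes from a child, it marks the $(x+1)$-st letter of that child;
- if it comes from the parent, it marks the gap after the first $x$ letters.

On each of its other two edges, $v$ emits the number of letters before the mark. All letters are counted for the parent edge, and only the child's letters for a child edge.

This rule lets us start a signal on any directed edge, with any value that designates a letter or gap. The transition probabilities can be read from the input. Each emitted value depends only on $x$ and $\omega_v$, and is **nondecreasing in $x$**.

**Lemma 3.1** *If $j$ blocks a signal, then on every edge that this signal and the signal of $j$ cross in the same direction, the value of $j$'s signal is no larger.*

The proof is in Appendix A.

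**Clusters.** From now on, *inward* means toward the leaf $0$. For an edge $e$, the *branch* $D(e)$ is the set of nodes that $e$ separates from $0$. A *cluster* is either a branch $D(e)$ or a set $D(e)\setminus D(f)$, where $f$ is an edge inside $D(e)$. We call $e$ its *inner port* and $f$ its *outer port*. A branch has a fictitious outer port, through which nothing enters and every signal leaves with value $0$.

For a cluster $C$ and a set $X$ of eligible products in it, define three matrices.

- $O^X(x,y)$ is the probability that a signal entering the inner port with value $x$ is blocked by no member of $X$ and leaves the outer port with value $y$.
- $I^X(y,x)$ is the analogous probability in the inward direction. It is zero for a branch.
- $G^X(x,y)$ is the sum over $k\in X$ of $r_k$ times the probability that $k$'s signal is blocked by no other member of $X$ and leaves the inner and outer ports with values $x$ and $y$.

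An *environment* is a tuple $E=(\alpha_1,\beta_1,\alpha_2,\beta_2)$, where index 1 refers to the inner port and index 2 to the outer port. The $\alpha_i$ are nonnegative row vectors, representing revenue carried by entering signals. The $\beta_i$ are nonincreasing column vectors with entries in $[0,1]$, representing the chance that a departing signal is never blocked afterwards. For a branch, $\alpha_2=0$ and $\beta_2=1$. Put

$$\mathrm{gain}_E(X)=\beta_1^{\top}G^X\beta_2,\qquad \mathrm{loss}_E(X)=\alpha_1(O^\emptyset-O^X)\beta_2+\alpha_2(I^\emptyset-I^X)\beta_1,$$

and $\mathrm{net}_E=\mathrm{gain}_E-\mathrm{loss}_E$. We call the two terms of the loss $\mathrm{out}_E(X)$ and $\mathrm{in}_E(X)$. Both are nonnegative and nondecreasing in $X$. By monotonicity of signals, the vectors $O^X\beta_2$ and $I^X\beta_1$ are nonincreasing.

Let $\beta^0_e(x)$ be the probability that a signal crossing $e$ inward with value $x$ is not blocked by $0$. The *top cluster* is $D(e)$, where $e$ is the edge at leaf $0$. In its environment $(0,\beta_e^0,0,1)$ we have $\mathrm{net}(X)=\mathrm{Rev}(X)$.

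We reduce clusters by two operations.

**Splits.** A split cuts $C$ at an edge into an inner cluster $L$ and an outer cluster $R$. If $C$ has two real ports, this edge lies on the path between them. The two parts use independent words. Hence, for $A\subseteq L$ and $B\subseteq R$,

$$O^{A\cup B}=O_L^AO_R^B,\qquad I^{A\cup B}=I_R^BI_L^A.$$

If the prices in $L$ are multiplied by $s$ and those in $R$ by $t$, the net value of $A\cup B$ becomes

$$V_{s,t}(A,B)=s\,\beta_1^\top G_L^AO_R^B\beta_2+t\,(I_L^A\beta_1)^\top G_R^B\beta_2-\mathrm{loss}_E(A\cup B).$$

A choice in either part induces an environment for the other:

$$E^{B,t}=\big(\alpha_1,\ \beta_1,\ \alpha_2I_R^B+t(G_R^B\beta_2)^\top,\ O_R^B\beta_2\big)\quad\text{for }L,$$

$$E_A=\big(\alpha_1O_L^A+\beta_1^\top G_L^A,\ I_L^A\beta_1,\ \alpha_2,\ \beta_2\big)\quad\text{for }R.$$

Expanding the definitions gives

$$V_{s,t}(A,B)=V_{0,t}(\emptyset,B)+s\,\mathrm{gain}_{E^{B,t}}(A)-\mathrm{loss}_{E^{B,t}}(A),\tag{1}$$

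$$V_{1,t}(A,B)=V_{1,0}(A,\emptyset)+t\,\mathrm{gain}_{E_A}(B)-\mathrm{loss}_{E_A}(B).\tag{2}$$

**Turns.** Suppose the ports $e$ and $f$ meet at a node $v$ with third edge $e'$, so that $C=\{v\}\cup D(e')$. A turn replaces $C$ by $D(e')$, with environment $(\alpha',\beta',0,1)$. Writing $Y$ for the values emitted by $v$, we set

$$\beta'(y)=\mathbb E[\beta_1(Y_e)\beta_2(Y_f)\mid y\text{ arrives on }e'],$$

$$\begin{aligned}\alpha'(y)={}&\sum_x\alpha_1(x)\,\mathbb E[\beta_2(Y_f)\mathbb 1[Y_{e'}=y]\mid x\text{ arrives on }e]\\&+\sum_x\alpha_2(x)\,\mathbb E[\beta_1(Y_e)\mathbb 1[Y_{e'}=y]\mid x\text{ arrives on }f].\end{aligned}$$

The vector $\beta'$ is nonincreasing. Since $\omega_v$ is independent of the words in $D(e')$, every gain and loss is unchanged.

Applying these identities node by node evaluates the three matrices, for any given $X$, in polynomial time.

**Lemma 3.2 (Balanced decomposition)** *The top cluster can be reduced to single leaves by turns and $n$ splits, with at most $H=O(\log n)$ splits on the way to any leaf.*

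The proof is the usual centroid argument and is given in Appendix A. We fix this decomposition. The *depth* of a cluster is the number of splits leading to it, and $N(C)$ is the number of splits used to reduce it.

## 4 Assortment optimization: an approximation scheme

**Theorem 4.1 (Approximation scheme)** *For every HRI model and every $\epsilon\in(0,1)$, an assortment with $w(S)\le W$ and $\mathrm{Rev}(S)\ge(1-\epsilon)\mathrm{OPT}$ can be computed in time $n^{O(\epsilon^{-1}\log^2n\,\log(n\rho/\epsilon))}$.*

Scale the eligible prices to lie in $[1,\rho]$. Let $p$ be the largest value of $\mathbb P(k\succ0)$ over eligible $k$, so that $\mathrm{OPT}\ge p$. We may assume that $p>0$, since otherwise $\mathrm{OPT}=0$. Set

$$\eta=\frac{\epsilon}{20H},\qquad \Lambda=3^Hn\rho,\qquad \zeta=\frac{\epsilon}{22n\Lambda},\qquad \tau=\zeta\Lambda p=\frac{\epsilon p}{22n}.$$

Let $\Gamma$ consist of $0$ and the numbers $\zeta(1+\eta)^i\le\Lambda$ for integers $i\ge0$. Write $\lfloor z\rfloor_\Gamma$ for rounding down to $\Gamma$. For $z\in[0,\Lambda]$,

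$$\lfloor z\rfloor_\Gamma\le z\le(1+\eta)\lfloor z\rfloor_\Gamma+\zeta.$$

This grid does not depend on $p$. The next lemma is the reason it suffices even when $p$ is tiny.

**Lemma 4.2** *Let $e$ be the inner port of a cluster, and suppose $\beta_1\le\beta^0_e$. For every $X$, we have $\beta_1^\top G^X\mathbf 1\le n\rho p$, and every entry of $(I^\emptyset-I^X)\beta_1$ is at most $np$.*

**Proof.** Let $Y_e(k)$ be the signal of an eligible product $k$ on $e$. Then $\mathbb E[\beta_1(Y_e(k))]\le\mathbb P(k\succ0)\le p$, which gives the first claim. An entry in the second claim equals $\mathbb E[\beta_1(Y_e)\mathbb 1[\text{blocked by }X]]$ for a signal entering the outer port. By Lemma 3.1 and monotonicity of $\beta_1$, this is at most $\sum_{j\in X}\mathbb E[\beta_1(Y_e(j))]\le np$. ∎

The *signature* of a nonnegative vector $\mu$ with $|\mu|\le\Lambda$ is the function $x\mapsto\lfloor\mu(0)+\dots+\mu(x)\rfloor_\Gamma$.

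**Lemma 4.3 (Rounding)** *Suppose $\mu$ and $\hat\mu$ have the same signature. Let $b\ge b'\ge0$ be nonincreasing vectors with $b-b'\le\theta\mathbf 1$. Then*

$$|(\mu-\hat\mu)(b-b')|\le2\eta\,\mu b+2\zeta\theta.$$

**Proof.** Let $F$ be the common signature. In each of the two vectors, move all mass lying before the first index with $F>0$ to that index. If there is no such index, delete all mass. Less than $\zeta$ is moved or deleted in each vector, so its product with $b-b'$ changes by at most $\zeta\theta$.

The partial sums of both new vectors lie in $[F,(1+\eta)F]$. They therefore differ by at most $\eta$ times the partial sums of the original $\mu$. A nonnegative nonincreasing vector $\phi$ is a nonnegative combination of indicators of initial segments, so the products of the two new vectors with $\phi$ differ by at most $\eta\,\mu\phi$. Apply this to $b$ and $b'$, and use $\mu b'\le\mu b$. ∎

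**Guesses.** Consider a split of $C$ in environment $E$. The third component of $E^{B,t}$ can be written as $a-\kappa+\nu$, where

$$a=\alpha_2I_R^\emptyset,\qquad \kappa=\alpha_2(I_R^\emptyset-I_R^B),\qquad \nu=t(G_R^B\beta_2)^\top.$$

The vector $a$ is known, and we keep it exact. Only the terms that depend on $B$ are guessed.

A *guess* is a triple $(\hat\beta,F,F')$ of $\Gamma$-valued functions of the signal on the split edge, with $\hat\beta\le1$ nonincreasing and $F,F'$ nondecreasing. Let $\hat\nu$ be the vector with partial sums $F'$. Let $\hat\kappa$ be the vector with partial sums $\hat F$, where $\hat F=F$ at the last index and

$$\hat F(x-1)=\max\{F(x-1),\ \hat F(x)-a(x)\}.$$

This ensures $0\le\hat\kappa(x)\le a(x)$ for $x\ge1$. We discard the guess if $\hat\kappa(0)>a(0)$. Otherwise it defines an environment for $L$:

$$\hat E=\big((1+\eta)\alpha_1,\ \beta_1,\ a-\hat\kappa+\hat\nu,\ \hat\beta\big).$$

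Suppose $F$ is the signature of some $\kappa$ with $0\le\kappa\le a$. Backward induction gives $F(x)\le\hat F(x)\le\kappa(0)+\dots+\kappa(x)$. In that case the guess is not discarded, and $\hat\kappa$ also has signature $F$.

---
**Algorithm 1** $\mathrm{Solve}(C,E)$, which returns a list of subsets of $C$

1. If $C$ is a leaf, return $\emptyset$ and, if the leaf is an eligible product $k$, also $\{k\}$.
2. If $C$ is reduced by a turn, return the list for the resulting branch and environment.
3. Otherwise $C$ is split into $L$ and $R$. For each guess that is not discarded, each $A\in\mathrm{Solve}(L,\hat E)$ and each $B\in\mathrm{Solve}(R,E_A)$, record the candidate $A\cup B$. Record $\emptyset$ as well.
4. Discard candidates with $\mathrm{net}_E<0$. For each value of $\lfloor\mathrm{net}_E/\tau\rfloor$ that remains, return one candidate of least weight.
---

In every call descending from the top cluster, $\beta_1\le\beta^0_e$ at the inner port $e$. Indeed, $\hat E$ leaves $\beta_1$ unchanged, while $E_A$ and turns propagate it outward and can only add blocking. We call such an environment *$d$-admissible* if also

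$$|\alpha_2|\le3^dn\rho\qquad\text{and}\qquad|\alpha_1|+\alpha_2I^\emptyset\beta_1\le3^dn\rho p.$$

Put $\gamma_d=1-10\eta(H-d)$, which lies in $[1/2,1]$ for $0\le d\le H$.

**Lemma 4.4** *Let $C$ have depth $d$ and let $E$ be $d$-admissible. For every set $X$ of eligible products in $C$, the list $\mathrm{Solve}(C,E)$ contains a set $X'$ with $w(X')\le w(X)$ and*

$$\mathrm{net}_E(X')\ge\gamma_d\,\mathrm{gain}_E(X)-\mathrm{loss}_E(X)-11N(C)\tau.$$

**Proof.** We use induction over the decomposition. At a leaf, take $X'=X$. A turn preserves gains and losses. It also preserves admissibility, since $|\alpha'|\le|\alpha_1|+\alpha_2I^\emptyset\beta_1$. It remains to treat a split. Write $\gamma=\gamma_{d+1}=\gamma_d+10\eta$.

*Part 1: losses are bounded by the gain.* Replace $X$ by a subset that maximizes $\gamma_d\,\mathrm{gain}_E-\mathrm{loss}_E$ among all subsets of $X$. This only strengthens the claim. Write $X=A\cup B$ with $A\subseteq L$ and $B\subseteq R$, and let $g=\mathrm{gain}_E(X)$. Comparing $X$ with $\emptyset$ and with $B$, and using monotonicity of the loss, we get

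$$\mathrm{loss}_E(B)\le\mathrm{loss}_E(X)\le g,\qquad \mathrm{gain}_E(B)\le g.$$

Let $E^*=E^{B,\gamma}$, with third component $a-\kappa+\nu$ as above, and let $b=I_L^\emptyset\beta_1$. Then

$$\kappa b=\mathrm{in}_E(B)\le g,\qquad \nu b=\gamma\,\mathrm{gain}_E(B)\le g,\tag{3}$$

$$\mathrm{out}_{E^*}(A)=\mathrm{out}_E(X)-\mathrm{out}_E(B)\le g,\qquad\mathrm{gain}_{E^*}(A)\le g.\tag{4}$$

*Part 2: the correct guess.* We have $|\kappa|\le|\alpha_2|\le\Lambda$ and $|\nu|\le n\rho\le\Lambda$. Consider the guess in which $\hat\beta=\lfloor O_R^B\beta_2\rfloor_\Gamma$, and $F$ and $F'$ are the signatures of $\kappa$ and $\nu$.

The partial sums of $\hat\nu$ are at most those of $\nu$. Hence $|\hat\nu|\le n\rho$ and, by Lemma 4.2, $\hat\nu b\le\nu b\le n\rho p$. It follows that

$$|a-\hat\kappa+\hat\nu|\le(3^d+1)n\rho,\qquad (1+\eta)|\alpha_1|+(a-\hat\kappa+\hat\nu)b\le(2\cdot3^d+1)n\rho p.$$

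So $\hat E$ is $(d+1)$-admissible. The same holds for $E_Z$ for every $Z\subseteq L$: its first component has mass at most $|\alpha_1|+n\rho p$, its third is unchanged, and $\alpha_2I_R^\emptyset I_L^Z\beta_1\le\alpha_2I^\emptyset\beta_1$.

For **every** $Z\subseteq L$, we have

$$\mathrm{gain}_{\hat E}(Z)\le\mathrm{gain}_{E^*}(Z)\le(1+\eta)\,\mathrm{gain}_{\hat E}(Z)+\tau,\tag{5}$$

$$\mathrm{out}_{E^*}(Z)-\tau\le\mathrm{out}_{\hat E}(Z)\le(1+\eta)\,\mathrm{out}_{E^*}(Z),\tag{6}$$

$$|\mathrm{in}_{\hat E}(Z)-\mathrm{in}_{E^*}(Z)|\le4\eta g+4\tau.\tag{7}$$

Inequalities (5) and (6) follow from $\hat\beta\le O_R^B\beta_2\le(1+\eta)\hat\beta+\zeta\mathbf 1$. Their additive terms are bounded by $\zeta n\rho p\le\tau$ (Lemma 4.2) and by $\zeta|\alpha_1|\le\tau$, respectively. For (7), apply Lemma 4.3 to $(\kappa,\hat\kappa)$ and to $(\nu,\hat\nu)$, with $b'=I_L^Z\beta_1$ and $\theta=np$ (Lemma 4.2), and use (3).

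*Part 3: replacing the two halves.* By induction, $\mathrm{Solve}(L,\hat E)$ contains a set $A'$ with $w(A')\le w(A)$ that satisfies the lemma for $A$. Then

$$\begin{aligned}\mathrm{net}_{E^*}(A')&\ge\mathrm{net}_{\hat E}(A')-4\eta g-5\tau\\&\ge\gamma\,\mathrm{gain}_{\hat E}(A)-\mathrm{loss}_{\hat E}(A)-4\eta g-(5+11N(L))\tau\\&\ge\gamma\,\mathrm{gain}_{E^*}(A)-\mathrm{loss}_{E^*}(A)-10\eta g-(10+11N(L))\tau.\end{aligned}$$

The first line uses (5)–(7) for $A'$. The last uses (5)–(7) for $A$, together with (4). By (1), and since $V_{\gamma,\gamma}(A,B)=\gamma g-\mathrm{loss}_E(X)$, we obtain

$$V_{1,\gamma}(A',B)\ge\gamma_d\,g-\mathrm{loss}_E(X)-(10+11N(L))\tau.$$

By induction and (2), $\mathrm{Solve}(R,E_{A'})$ contains a set $B'$ with $w(B')\le w(B)$ and

$$\mathrm{net}_E(A'\cup B')=V_{1,1}(A',B')\ge V_{1,\gamma}(A',B)-11N(R)\tau.$$

If this candidate has negative net value, use $\emptyset$ instead. Step 4 then loses at most $\tau$ and does not increase the weight. Since $N(C)=N(L)+N(R)+1$, the claim follows. ∎

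**Proof of Theorem 4.1.** Run Algorithm 1 on the top cluster, whose environment is $0$-admissible, and output the best feasible set on the list. Lemma 4.4, applied to an optimal assortment, shows that its revenue is at least

$$(1-\epsilon/2)\,\mathrm{OPT}-11n\tau=(1-\epsilon/2)\,\mathrm{OPT}-\epsilon p/2\ge(1-\epsilon)\,\mathrm{OPT}.$$

For the running time, note that $|\Gamma|=O(\epsilon^{-1}\log n\,\log(n\rho/\epsilon))$. A monotone $\Gamma$-valued function is determined by $|\Gamma|$ thresholds, so a split has at most $(n+3)^{3|\Gamma|}$ guesses. By Lemma 4.2, every list has at most $n\rho p/\tau+1=22n^2\rho/\epsilon+1$ entries, whether or not its environment is admissible. Each call therefore makes $n^{O(|\Gamma|)}$ recursive calls and arithmetic operations, for a total of $n^{O(H|\Gamma|)}$. Beyond the polynomial lengths of the cluster matrices and grid points, encoding lengths grow by at most a factor polynomial in $n$ per level. This is absorbed in the bound. ∎

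## 5 Assortment optimization: lower bounds

Both lower bounds hold without a capacity constraint. We use ETH in the form that 3SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ [13].

**Theorem 5.1 (Moderate prices)** *Assume ETH. There is an $\epsilon_0>0$ such that, for every $c\in(0,1/2)$, no algorithm finds a $(1-\epsilon_0)$-optimal assortment in HRI models*

*(a) in time $n^{(\log n)^{1/2-c}}$, even on instances with $\rho\le n$; or*

*(b) in time $f(\rho)\,n^{(\log\rho)^{1-c}}$, for any computable $f$.*

We reduce from binary constraint satisfaction problems (CSPs), using the following lemma, which is proved in Appendix B.

**Lemma 5.2** *For each fixed $\chi\in(0,1)$ there is an $\epsilon_0>0$ with the following property. A binary CSP with $Q$ constraints over the alphabet $[a]$ can be transformed, in time $2^{O(Q)}a^{O(1)}$, into an HRI instance with $n\le2^{O(Q)}a^3$ and $\rho\le2^{O(Q)}$. If the CSP is satisfiable, any $(1-\epsilon_0)$-optimal assortment yields, within the same time, an assignment violating at most $\chi Q$ constraints.*

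**Proof of Theorem 5.1.** For (a), we use Dinur's PCP theorem [8]. It maps a formula with $M$ clauses, in polynomial time, to a binary CSP over a fixed alphabet with $m\le M(\log M)^{O(1)}$ constraints. Satisfiable formulas give satisfiable CSPs. For unsatisfiable formulas, every assignment violates at least $\chi_1m$ constraints, where $\chi_1>0$ is a constant.

Let $k=\lceil m^{1/3}\rceil$. Partition the variables into $k$ blocks of size $O(m/k)$, and regard each block as one variable, with alphabet size $a=2^{O(m^{2/3})}$. For each pair of blocks, possibly equal, divide the constraints between them into as few bundles of size at most $\lceil m/k^2\rceil$ as possible. Regard each bundle as one constraint. There are $Q\le2k^2$ bundles. In the unsatisfiable case, for large $m$, every assignment violates at least $\chi_1k^2/2\ge\chi_1Q/4$ of them.

Apply Lemma 5.2 with $\chi=\chi_1/5$, and append fillers until $\rho\le n$. We still have $n\le2^{O(m^{2/3})}$. An algorithm as in (a) would decide the formula in time $2^{O(m^{1-2c/3})}=2^{o(M)}$.

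For (b), we use the following result of Guruswami, Lin, Ren, Sun and Wu [11]. Under ETH there is a constant $\chi>0$ such that, given a satisfiable binary CSP with $k$ variables, $O(k)$ constraints and alphabet size $a$, satisfying a $1-\chi$ fraction of the constraints requires time $f(k)a^{k^{1-o(1)}}$ for every computable $f$. Lemma 5.2 and an algorithm as in (b) would do so in time $f'(k)a^{O(k^{1-c})}$ for a computable $f'$. Take the smaller of the two values of $\epsilon_0$. ∎

**Theorem 5.3 (Unrestricted prices)** *For every fixed $\epsilon>0$, it is NP-hard to approximate the assortment problem under a single RIM within a factor $n^{1-\epsilon}$.*

The proof is in Appendix C. The bound is essentially tight, because the best single product earns at least $\mathrm{OPT}/n$.

**Extensions and future work.** By Lemma 2.1, Theorem 4.1 applies to nested random utility models of any depth whose shocks are polynomially bounded integers with arbitrary distributions, with ties broken by the order of the leaves. The scheme is meant to establish approximability, and we make no claim about its practical speed. Three questions remain open. The first is the exact exponent for polynomial $\rho$, which under ETH lies between $(\log n)^{1/2-o(1)}$ and $O(\log^3n)$. The second is whether polynomial time suffices for constant $\rho$, or for RIMs with polynomial $\rho$; Theorem 5.1 excludes neither. The third is whether the generalized Mallows model admits a scheme with unrestricted prices.

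## A Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** On the path between $j$ and the source of the blocked signal, the two signals travel in opposite directions. On an edge of this path, let $x$ be the value sent from child to parent and $y$ the value sent from parent to child. At each internal endpoint of the edge reached by both signals, the local rule shows that the first signal's mark precedes the second's exactly when $x<y$. The order of the two marks is therefore the same all along the path.

On the edge at leaf $j$ we have $x=0$ and $y=1$, so $j$'s mark comes first. Wherever the two signals leave the path together, the count emitted for $j$ is thus no larger. Monotonicity preserves this on all later edges. ∎

**Proof of Lemma 3.2.** A branch with $s\ge2$ leaves has an edge that cuts off between $s/3$ and $2s/3$ of them. To find it, move outward into the larger sub-branch until at most $2s/3$ leaves remain. Split at that edge.

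In a cluster with two real ports and $s$ leaves, the path between the ports has a node $v$ such that the portions before and after $v$ each contain at most $s/2$ leaves. At most two splits isolate $v$ together with its side branch. A turn then produces that branch, which we split as above unless it is a leaf.

So at most three splits reduce the number of leaves to two thirds of its value, or reach a single leaf. Every cluster contains a leaf and the top cluster has $n+1$ leaves, counting the dummy. Hence there are $n$ splits in total. ∎

## B Proof of Lemma 5.2

We may assume that $\chi$ is rational, that every variable occurs in a constraint, and that every constraint has a satisfying pair. Each constraint has two *slots*, each occupied by a variable. Put $\delta=\epsilon_0=\chi/10^4$.

**Groups.** We create $K\le3Q+1$ groups of products.

- Groups $1,\dots,Q$ correspond to the constraints. Each has one product for every satisfying pair $(x,x')$.
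- Groups $Q+1,\dots,K-1$ correspond to the variables. Each has one product $(x,x)$ for every $x\in[a]$.
- Group $K$ consists of a single product, the *guard*.

Let $h_u=2$ if group $u$ is a constraint. If it is a variable, let $h_u$ be the number of slots it occupies. Then $\sum_{u<K}h_u=4Q$.

Each product $(x,x')$ independently draws a uniform *mode* from $\{1,2,3,4\}$. Its *value* is then $x$, $a+1-x$, $x'$ or $a+1-x'$, respectively. Modes 1 and 2 belong to the first slot, and modes 3 and 4 to the second. By Lemma 2.1, each group $u<K$ has an HRI list of length $\ell_u\le4a^3$ with $4a$ windows, indexed lexicographically by (mode, value), in which each product lies in the window it drew. Set $\ell_K=1$ and $\ell=\sum_u\ell_u$.

**Stages.** Start with the list $(0)$ and perform stages $u=1,\dots,K$. Let $n_u$ be the length of the list before stage $u$, and let $P_u=n_u+\ell$. *Region $u$* consists of positions $P_u+1,\dots,P_u+\ell_u$. Stage $u$ has two merges.

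1. Add $P_u$ fillers. For $u<K$, with probability $\delta^u$ they all go first, which we call a *flip*. Otherwise they all go last.
2. Add the list of group $u$. By default it is inserted as a block after position $P_u$. The alternatives are the following mutually exclusive *probes*.

A variable group has one probe for each slot it occupies. If the slot belongs to constraint $t$, the probe interleaves the group's windows with those of region $t$. In the two modes of the slot, each window goes immediately before the region's window with the same mode and value. In each other mode, all windows go immediately before the region's first window of that mode.

The guard has one probe into each region $t<K$, which places it between modes 2 and 3 of that region.

Every probe is a fixed word, defined through positions alone, so this is an HRI model. Since $n_{u+1}\le2n_u+2\ell$, it has $n\le2^{O(Q)}a^3$ products.

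**Prices and probe probabilities.** The products of group $u<K$ have price $r_u=3h_u\delta^{-u}$. The guard has price $r_K=\sum_{t<K}4h_t\delta^{-t-1}$. Thus $\rho\le2^{O(Q)}$.

A probe of variable $u$ into region $t$ has probability $1/(r_u\delta^t)$. The guard's probe into region $t$ has probability $4h_t/(r_K\delta^t)$. Flips have total probability at most $2\delta$, variable probes at most $2\delta/3$, and guard probes exactly $\delta$. The sum is below $4\delta$.

**Revenue.** Let $t\le u$. If there is no flip in stages $t,\dots,u$, then just before group $u$ is added, item $0$ lies within the first $n_t+\ell=P_t$ positions. Consequently, a product of group $u$ can precede $0$ only in one of three events:

1. stage $u$ flips;
2. group $u$ probes a region $t$, and stage $t$ flips;
3. group $u$ probes a region $t$, and some stage in $t+1,\dots,u$ flips.

Call the first two kinds *main events*. The *worth* of an event is its probability times $r_u$. The worth of a main event is $3h_u$ for a flip, $1$ for a variable probe, and $4h_t$ for a guard probe. The total is $12Q+2Q+16Q=30Q$. An event of the third kind has at most $2\delta$ times the worth of the corresponding main event.

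Given a main event, with probability at least $1-4\delta$ no other flip or probe occurs. In that case the group whose stage flipped occupies its region, and only fillers come before the region. Let $m_u$ be the number of offered products in group $u$. The outcome is then as follows.

- After a flip at $u$ alone, group $u$ makes the sale exactly when $m_u\ge1$.
- If the guard is offered and probes region $t$, it makes the sale with probability $2^{-m_t}$.
- In the probe for a slot $\sigma$, the variable group makes the sale with a probability $\varphi_\sigma\in[0,1]$ that depends only on the products offered in the two groups.

Define

$$\Psi(S)=\sum_{u<K}h_u\big(3\cdot\mathbb 1[m_u\ge1]+4\cdot2^{-m_u}\big)+\sum_\sigma\varphi_\sigma.$$

The errors above total at most $(4\delta+2\delta)\cdot30Q$. Hence $\mathrm{Rev}(S)\le\Psi(S)+180\delta Q$ for every $S$, and $\mathrm{Rev}(S)\ge\Psi(S)-180\delta Q$ whenever $S$ contains the guard.

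**Decoding.** The expression in parentheses equals $5$ if $m_u=1$ and is at most $4$ otherwise. Group $u$ affects only $h_u$ of the terms $\varphi_\sigma$. So if $m_u\ne1$, replacing the offer in group $u$ by any single product does not decrease $\Psi$. Doing this for all groups produces an assignment to the variables and a satisfying pair for each constraint.

With one product per group, consider a slot $\sigma$ in which the variable has label $y$ and the constraint's pair has label $x$. The variable makes the sale if its mode is smaller, which has probability $6/16$, or if both draw the same mode of the other slot, which has probability $2/16$. The two modes of $\sigma$ contribute $(\mathbb 1[y\le x]+\mathbb 1[y\ge x])/16$. Therefore

$$\varphi_\sigma=\frac{9+\mathbb 1[x=y]}{16}.$$

Each violated constraint has a slot with $x\ne y$. If the assignment obtained from $S$ violates $z$ constraints, then

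$$\Psi(S)\le20Q+2Q\cdot\frac{10}{16}-\frac z{16}=\frac{85Q}4-\frac z{16}.$$

A satisfying assignment, together with the guard, gives $\Psi=85Q/4$, so $\mathrm{OPT}\ge85Q/4-180\delta Q$. For a $(1-\epsilon_0)$-optimal $S$, we conclude that $z\le16(360\delta+22\epsilon_0)Q<\chi Q$. ∎

## C Proof of Theorem 5.3

Given a graph on $[m]$, with $m\ge2$, we build a RIM with one product for each vertex. Product $s$ will overtake the outside option mainly when all its lower-numbered neighbors have done so first.

**Construction.** Put

$$d=(m+1)^{2m+2},\qquad D=d^{m+1},\qquad\lambda(y)=D^{y-4m-1}\quad(1\le y\le4m),\qquad\Pi(x)=\prod_{1\le y<x}\lambda(y).$$

Start with $3m$ fillers in a fixed order. Insert item $0$ at position $2t$ with probability $\Pi(2t)d^{-t}$ for each $t\in[m]$, and at position $1$ otherwise.

Then, in rounds $j=1,\dots,m$, insert product $j$ followed by a filler $j'$. For $t=j,\dots,m$, position $2t+j-1$ is *allotted* to $j$ if $t=j$ or $t$ is adjacent to $j$, and to $j'$ otherwise. Each of these items takes each of its allotted positions $y$ with probability $\lambda(y)$, and otherwise goes last.

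Product $s$ has price $1/u_s$, where $u_s=\Pi(3s)d^{-s}$. There are $n=5m$ products including fillers, and all numbers have polynomial length.

**Histories.** Call an insertion ahead of $0$ a *push*. A push is *exact* if it takes the current position of $0$. All allotted positions are at least $2$, so there are no pushes if $0$ starts first.

On the event $s\succ0$, record the starting position $2t$ of item $0$, and the items and positions of all pushes up to and including that of $s$. There are at most $m(m+1)^{2m}\le d/m$ such *histories*.

Fix a history, and let $x$ be the position of $0$ at its end. Every position allotted to $s$ is at least $3s-1$, so $3s\le x\le4m$. A push at position $y$, made while $0$ is at position $z\ge y$, has probability $\lambda(y)=\lambda(z)D^{y-z}$. If $i$ pushes are inexact, the history therefore has probability at most

$$d^{-t}\,\Pi(x)\,D^{-i}\le d^{-t}\,\Pi(3s)\,D^{-(x-3s)-i}.$$

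This is at most $u_s/d$ unless $t\le s$, $x=3s$ and $i=0$.

Suppose all three conditions hold. Positions allotted in one round have the same parity, whereas consecutive exact pushes have positions of opposite parity. Each round thus has at most one push, and $3s=x\le2t+s$. It follows that $t=s$ and that each round $j\le s$ has exactly one push, at position $2s+j-1$.

This determines a single history, of probability at most $u_s$. In it, the pushing item of round $j<s$ is product $j$ exactly when $j$ is adjacent to $s$. Since $s$ is inserted immediately before $0$, all these neighbors precede $s$. The other histories have total probability at most $u_s/m$.

**Revenue.** For $S\subseteq[m]$, let $J(S)$ be the set of members with no lower-numbered neighbor in $S$. This is an independent set. By the above, $s\in S$ is chosen with probability at most $u_s\mathbb 1[s\in J(S)]+u_s/m$. Hence

$$\mathrm{Rev}(S)\le|J(S)|+1.$$

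Conversely, let $S$ be independent and let $s\in S$. Consider the event that $0$ starts at $2s$, the pushes of the distinguished history occur, and every other item of the $m$ rounds goes last. Its probability is at least $u_s(1-2m^2/D)\ge u_s/2$. On this event only fillers and neighbors of $s$ precede $s$, so $s$ is chosen. Thus $\mathrm{Rev}(S)\ge|S|/2$.

Let $\alpha$ be the independence number of the graph. An assortment $S$ within a factor $c$ of optimal has $|J(S)|+1\ge\alpha/(2c)$. The larger of $J(S)$ and a single vertex is then an independent set of size at least $\alpha/(4c)$. Approximating $\alpha$ within $m^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$ [18], and $n=5m$, so the theorem follows. ∎
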